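# Rectangular Tiling Processes in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectangular tiling process of Nakano et al. (2014) is a projective prior on arbitrary rectangular partitionings of a matrix, with geometrically distributed block heights and widths. We construct such a process for arrays of every dimension $d$, and also for $\mathbb R^d$. The $d$ sides of a block are independent and exactly geometric (exponential in $\mathbb R^d$), and the cuts along every axis-parallel line are Bernoulli (Poisson). Every partitioning of a finite array into boxes has positive probability, with an explicit lower bound. The process is stationary, invariant under reflections and permutations of the axes, exponentially mixing, and can be sampled exactly. We then remove the restriction to geometric sides. A law on $\mathbb N^d$ is the block-shape law of a stationary, exponentially mixing tiling with full support if and only if it charges every shape and has an exponential moment. For product laws, all axis-parallel line sections can also be made exact renewal processes.

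## 1. Introduction

Relations among several kinds of objects, such as users, items and dates, are recorded in multi-way arrays. A Bayesian block model explains such an array by cutting it into homogeneous boxes, and so it needs a prior on partitionings. The infinite relational model (Kemp et al., 2006) uses *regular grids*, and the Mondrian process (Roy & Teh, 2009) uses *hierarchical* partitionings. Neither reaches the class of *arbitrary* partitionings. For example, $\{0,1\}^3$ is the disjoint union of
$$\{001,101\},\quad\{100,110\},\quad\{010,011\},\quad\{000\},\quad\{111\},$$
and every possible first cut of a hierarchy would split one of these blocks.

Nakano et al. (2014, Theorem 3.4) constructed a prior on arbitrary partitionings of $\mathbb N^2$ under which the height and the width of a block each equal $n$ with probability $p^{n-1}(1-p)$. Their rectangular tiling process (RTP) depends on a growth rule for $2\times2$ arrays and is confined to discrete matrices (see the survey of Fan et al., 2021). The closest other results are of four kinds.

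- *Planar Markov fields.* In the plane, non-hierarchical tessellations with exact Poisson cell laws are classical (Arak et al., 1993; Miles & Mackisack, 2002). Van Lieshout (2013) gives consistent lattice fields with Bernoulli line sections. Schreiber (2005) constructed a three-dimensional polyhedral field, but not an explicit consistent version.
- *Hierarchical tessellations.* The Mondrian process is an axis-parallel STIT tessellation (Nagel & Weiss, 2005). It has exact laws in every dimension, but its support is restricted and its correlations decay slowly.
- *Later arbitrary priors.* The Baxter permutation process (Nakano et al., 2020) and the cubic partitioning process (Nakano et al., 2021) treat $d=2$ and $d=3$. To our knowledge, neither gives a stationary model with exact block-size laws.
- *Tower theorems.* The Alpern theorem for $\mathbb Z^d$ (see Şahin, 2009) gives stationary tilings with prescribed shape frequencies. It provides no mixing rate and does not control line sections.

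We obtain arbitrary support, exact block and line laws, full symmetry and exponential mixing in a single process, for every $d$ (Theorems 3.3 and 3.4). For $d\ge3$ we know of no earlier model that combines even the first two properties. We also determine all the block laws that can replace the geometric one (Theorem 3.5).

## 2. Preliminaries

**Notations:** Let $\mathbb N=\{1,2,\dots\}$. A *box* is a bounded set $\prod_k[a_k,b_k)\subset\mathbb R^d$, or a product of finite intervals in $\mathbb Z^d$. Its *shape* is its vector of side lengths $\ell(B)=(\ell_1(B),\dots,\ell_d(B))$, and we put $\langle B\rangle=\prod_k(1+\ell_k(B))$.

A *tiling* is a partition into boxes, called *blocks*, of which finitely many meet any bounded set. We write $B(x)=\prod_k[a_k(x),b_k(x))$ for the block containing $x$, and $x\sim y$ if $B(x)=B(y)$. The *cuts* on a line are the places where the block changes. For a tiling $T$, the set of whole blocks that meet $A$ is $T[A]$.

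The group $G$ generated by coordinate reflections and permutations has $N=2^dd!$ elements. After a reflection, boxes are rewritten in the form $\prod_k[a_k,b_k)$.

### 2.1. Calibrated tilings (used in Secs. 3.1–3.3)

**Sketch:** The exact laws that we want all follow from a lack of memory in each direction.

A random tiling of $\mathbb R^d$, of $[0,\infty)^d$ or of a box is **calibrated** with rates $\lambda_1,\dots,\lambda_d>0$ if the following hold in the interior of its domain.

- **(C1)** $\mathbb P(x\sim y)=\exp(-\sum_k\lambda_k|x_k-y_k|)$ for all $x,y$.
- **(C2)** The cuts on any fixed line parallel to axis $k$ form a Poisson process of rate $\lambda_k$.

By (C1), a fixed interior point is almost surely interior to its block. Boundary conventions therefore do not affect this definition.

**Lemma 2.1** *Consider a random tiling of $\mathbb R^d$ or $[0,\infty)^d$. Suppose that, for all $x$ and $k$, the variable $b_k(x)-x_k$ is $\mathrm{Exp}(\lambda_k)$ and is independent of the relation $\sim$ on $\{y:y_k\le x_k\}$. Then the tiling is calibrated.*

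**Lemma 2.2** *In a calibrated tiling $T$ of $\mathbb R^d$, the $2d$ distances from $x$ to the faces of $B(x)$ are independent, and the two in direction $k$ are $\mathrm{Exp}(\lambda_k)$. For a box $W$, a measurable $\phi\ge0$ and independent $\xi_k\sim\mathrm{Exp}(\lambda_k)$,*
$$\mathbb E\sum_{B\in T[W]}\phi(\ell(B))=\mathbb E\Big[\phi(\xi)\prod_k\lambda_k(\ell_k(W)+\xi_k)\Big].\tag{1}$$

### 2.2. Mixing, overlay and refinement (used in Secs. 3.1, 3.3 and 3.4)

**Sketch:** Two standard operations preserve both calibration and fast decay of dependence.

Let $\beta(X,Y)$ be the total variation distance between the law of $(X,Y)$ and the product of its marginals. Let $W^r$ be the set of points at sup-norm distance greater than $r$ from $W$. A random tiling of $\mathbb R^d$ or $\mathbb Z^d$ is **exponentially mixing** if there are $C,c>0$ such that, for all boxes $W$ and all $r\ge0$,
$$\beta\big(T[W],T[W^r]\big)+\mathbb P\big(T[W]\cap T[W^r]\ne\emptyset\big)\le C\langle W\rangle e^{-cr}.\tag{2}$$

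The *overlay* of finitely many tilings consists of the nonempty intersections of their blocks. A *refinement* of $T$ subdivides the blocks, independently given $T$, using for each block $B$ a law $K_B$ that depends only on $B$. These correspond to superposition and nesting in stochastic geometry.

**Lemma 2.3** *(a) An overlay of independent calibrated tilings is calibrated, and the rates add. If the tilings are exponentially mixing, so is the overlay.*

*(b) A refinement of an exponentially mixing tiling is exponentially mixing. If $T$ is calibrated with rates $\lambda_k$, and every $K_B$ is calibrated with rates $\lambda'_k$, then the refinement is calibrated with rates $\lambda_k+\lambda'_k$.*

### 2.3. Classical theorems (used in the proofs)

**Theorem 2.4** (Rényi; see Kingman, 1993) *A simple point process on an interval is Poisson of rate $\lambda$ if it avoids each finite union $A$ of bounded intervals with probability $e^{-\lambda|A|}$.*

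**Theorem 2.5** (Mecke; see Last & Penrose, 2017) *Let $\Pi$ be a Poisson process with diffuse $\sigma$-finite intensity $\Lambda$, and let $\psi\ge0$ be measurable. Summing over $n$-tuples $\mathbf z$ of distinct points of $\Pi$,*
$$\mathbb E\sum_{\mathbf z}\psi(\mathbf z,\Pi)=\int\mathbb E\,\psi(\mathbf z,\Pi\cup\mathbf z)\,\Lambda^n(d\mathbf z).$$

**Theorem 2.6** (Kendall, 1959) *Let $\nu$ be an aperiodic law on $\mathbb N$ with mean $m$ and a finite exponential moment. Let $u_n$ be the probability that a random walk from $0$ with step law $\nu$ visits $n$. Then $u_n\to1/m$ exponentially fast.*

## 3. Rectangular tiling process in dimension $d$

We build two calibrated tilings with complementary strengths. The one in Sec. 3.1 is stationary and mixes exponentially. The one in Sec. 3.2 can produce any pattern. Sec. 3.3 combines them, and Sec. 3.4 changes the block law. All proofs are in the supplementary material after the references.

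### 3.1. Orthant growth algorithm

**Strategy:** We read the tiling off a Poisson process with one extra coordinate. The upper face of a block in direction $k$ will be the minimum of exactly $k$ unexamined exponential variables.

Let $\Pi$ be a Poisson process of points $z=(z_0,\dots,z_d)\in\mathbb R^{d+1}$ with intensity $e^{-z_0-\dots-z_d}\,dz$. For $a\in\mathbb R^{d+1}$, let $O(a)=\{z:z_k>a_k\text{ for all }k\}$. Algorithm 1 starts from the apex $(+\infty,x)$. It lowers one coordinate at a time, as far as possible while the orthant stays empty.

> **Algorithm 1** ORTHANT GROWTH ALGORITHM
>
> **Input:** $\Pi$ and $x\in\mathbb R^d$.
>
> **Main body:** For $k=0,1,\dots,d$:
> - Call $z\in\Pi$ a *candidate* if $z_j>a_j$ for all $j<k$ and $z_j>x_j$ for all $j>k$.
> - Let $z^k$ be the candidate with the largest $k$-th coordinate, and set $a_k=z^k_k$.
>
> **Output:** The box $\prod_{k=1}^d[a_k,b_k)$, where $b_k=\min_{0\le j<k}z^j_k$.

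The deterministic geometry here is the box decomposition of Kaplan et al. (2008), also used by Lacour et al. (2017). The apexes are the *generators* of Pareto record theory (Fill & Naiman, 2019). Step $0$ alone gives a max-stable tessellation in the sense of Dombry & Kabluchko (2018), whose cells need not be boxes. Our contribution is the law of the decomposition for this input.

**Proposition 3.1** *The outputs of Algorithm 1 form a stationary, exponentially mixing tiling of $\mathbb R^d$. It is calibrated with rates $(1,2,\dots,d)$.*

The Mondrian process could not play this role. Take budget $1$ and two unit segments that form opposite sides of a $1\times r$ rectangle. If $\zeta\sim\mathrm{Exp}(r)$ is the time of the first cut between them, both stay uncut with probability $e^{-2}\mathbb Ee^{\min(\zeta,1)}$. The covariance of the two events is therefore at least $e^{-2}(1-e^{-r})/r$.

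### 3.2. Pattern embedding algorithm

**Strategy:** We draw an unconstrained pattern and stretch it over a Poisson grid. Wherever the pattern erases walls of the grid, we put in fresh walls of the same intensity.

> **Algorithm 2** PATTERN EMBEDDING ALGORITHM
>
> **Input:** A rate $\mu>0$.
>
> **Prestage:**
> - Each $i\in\mathbb N^d$ independently proposes a box with lower corner $i$. Its sides are independent, each equal to $n$ with probability $2^{-n}$.
> - Visit the sites by increasing coordinate sum, breaking ties lexicographically, and skip those already covered. Accept a proposal if it avoids all earlier blocks. Otherwise make the site a singleton. Call the resulting tiling $\pi$.
>
> **Main body:**
> - For each $k$, draw an independent Poisson process $\tau_{k,1}<\tau_{k,2}<\cdots$ of rate $\mu$ on $(0,\infty)$. Set $\tau_{k,0}=0$.
> - Replace each block $B=\prod_k\{l_k,\dots,m_k\}$ of $\pi$ by $\hat B=\prod_k[\tau_{k,l_k-1},\tau_{k,m_k})$.
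> - For each $B$ and $k$, draw a further independent Poisson process $\eta_{B,k}$ of rate $\mu$ on $(0,\infty)$. Slice $\hat B$ perpendicular to axis $k$ at the points of $\eta_{B,k}\cap(\tau_{k,l_k-1},\tau_{k,m_k-1})$.
>
> **Output:** A tiling of $[0,\infty)^d$.

The last grid interval of each block receives no fresh wall. This omission makes the compensation exact.

**Proposition 3.2** *For every tiling $\pi$ of $\mathbb N^d$, the main body of Algorithm 2 gives a calibrated tiling with all rates equal to $\mu$.*

### 3.3. Final construction

**Strategy:** We overlay all orientations of Algorithm 1, and then run Algorithm 2 inside each resulting block, starting from a random corner.

1. Stretch axis $k$ of the tiling in Proposition 3.1 by the factor $2Nk$, so that all rates become $1/(2N)$. Take independent copies $(R_g)_{g\in G}$ of the result.
2. Form the overlay of the tilings $gR_g$. Its blocks are called *hosts*.
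3. For each host $H$, independently draw a uniform $g_H\in G$ and an output of Algorithm 2 with $\mu=1/2$. Translate the origin of this output to the lower corner of $g_H^{-1}H$. Restrict it to $g_H^{-1}H$, and apply $g_H$.

Let $T$ be the resulting refinement of the host tiling.

**Theorem 3.3** *For every $d\ge1$, the random tiling $T$ of $\mathbb R^d$ has the following properties.*

1. *Its law is invariant under translations and under $G$.*
2. *It is calibrated with all rates equal to $1$.*
3. *It is exponentially mixing.*
4. *Let $\sigma$ be any tiling of a box $W$, and let $\varepsilon>0$. With positive probability, the restriction of $T$ to $W$ is the image of $\sigma$ under increasing homeomorphisms of the sides of $W$ that move points by less than $\varepsilon$.*
5. *$T[W]$ can be sampled exactly, using an expected number of at most $C_d\langle W\rangle$ uniform random variates, where $C_d$ depends only on $d$.*

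The exponential order in (2) is the best possible. By (C1), its left side is at least $e^{-r-1}$ when $W$ is a unit cube.

For arrays, fix $p_1,\dots,p_d\in(0,1)$ and put $\delta_k=-\log p_k$. Place the site $i\in\mathbb Z^d$ at $(\delta_1i_1,\dots,\delta_di_d)$, and let $T_p$ be the tiling of $\mathbb Z^d$ induced by $T$. The **block law** of a stationary tiling of $\mathbb Z^d$ is the law of $\ell(B(0))$, given that $0$ is the lower corner of its block.

**Theorem 3.4** *The tiling $T_p$ is stationary and exponentially mixing. Its law is invariant under coordinate reflections, and under the permutations that preserve $(p_k)$. Its restrictions to finite sub-arrays form an exactly samplable projective family. Moreover:*

1. *Its block law is $\prod_kp_k^{n_k-1}(1-p_k)$, for $n\in\mathbb N^d$.*
2. *Along any line in direction $k$, neighbouring pairs are merged independently with probability $p_k$. For all sites $i,j$, we have $\mathbb P(i\sim j)=\prod_kp_k^{|i_k-j_k|}$.*
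3. *For every tiling $\sigma$ of a finite sub-array $I$, with $S_k=\sum_{B\in\sigma}\ell_k(B)$,*
$$\mathbb P\big(T_p|_I=\sigma\big)\ \ge\ \frac1{4^dd!}\prod_{k=1}^d\Big(\frac{\delta_k\,p_k^{3/2}}4\Big)^{S_k}.$$

Taking $d=2$ and $p_1=p_2=p$ gives a projective process with the height and width laws of the RTP.

### 3.4. Prescribed block laws

**Strategy:** We take $p_k$ close to $1$ and subdivide the large geometric blocks of $T_p$.

A random tiling of $\mathbb Z^d$ has **full support** if every tiling of every finite sub-array has positive probability.

**Theorem 3.5** *Let $\nu$ be a probability law on $\mathbb N^d$.*

*(a) It is the block law of a stationary, exponentially mixing tiling of $\mathbb Z^d$ with full support if and only if*
$$\nu(n)>0\ \text{ for all }n,\qquad\text{and}\qquad\sum_n\nu(n)e^{c(n_1+\dots+n_d)}<\infty\ \text{ for some }c>0.\tag{3}$$

*(b) If $\nu=\nu_1\otimes\dots\otimes\nu_d$ satisfies (3), the tiling can be chosen so that the cuts on every line in direction $k$ form a stationary renewal process with step law $\nu_k$.*

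*In both parts, the law of the tiling can be taken invariant under coordinate reflections and under the permutations that preserve $\nu$.*

Part (b) rests on the following lemma, which finds a Bernoulli process inside a renewal process.

**Lemma 3.6** *Let $X\subset\mathbb Z$ be a stationary renewal set whose step law charges every $n\in\mathbb N$ and has an exponential moment. For every sufficiently small $\theta>0$, there is an independent stationary renewal set $Y$ such that $X\cap Y$ is an i.i.d. Bernoulli$(\theta)$ set. The step law of $Y$ charges every $n$.*

Multiplying renewal sequences by intersecting renewal sets is classical (Kingman, 1972). Angel & Spinka (2021) use a related idea, thinning a renewal process to make its step law more regular.

## 4. Application: relational data analysis

**Strategy:** We use $T$ as the random function in an Aldous–Hoover representation (Aldous, 1981; Hoover, 1979), as Roy & Teh (2009) do with the Mondrian process.

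Restrict $T$ to $[0,L)^d$. Give object $i$ of mode $k$ an independent uniform coordinate $U^k_i\in[0,L)$, and give each block an independent parameter. Draw the entry $Y_{i_1,\dots,i_d}$ using the parameter of the block that contains $(U^1_{i_1},\dots,U^d_{i_d})$.

The resulting array is separately exchangeable. Because $T$ is defined on a continuous space, the pre-clustering layer of the RTP model is not needed.

By (1), the expected number of blocks is $(1+L)^d$. Integrating (C1) shows that two entries whose indices differ in exactly $j$ modes share a block with probability
$$\Big(\frac{2(L-1+e^{-L})}{L^2}\Big)^j.$$
Both values are the same as for the Mondrian prior, while the support now includes every rectangular pattern.

## 5. Discussion

Exact block and line laws are compatible with arbitrary partitionings in every dimension, and they do not force long-range dependence. The construction has practical limits, however. Its constants grow quickly with $d$, and the sampling bound counts random variates rather than arithmetic operations. We also have no closed form for the probability of a given tiling, so posterior inference would have to carry the hosts and patterns as latent variables. We have not run experiments, and the design of such an inference method is left open.

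## Supplementary material

### A. Proofs for Section 2

**Proof of Lemma 2.1.** Two points share a block exactly when their coordinatewise minimum and maximum do. So assume $x\le y$, and put $x^{(k)}=(y_1,\dots,y_k,x_{k+1},\dots,x_d)$. Since blocks are boxes,
$$\{x\sim x^{(k)}\}=\{x\sim x^{(k-1)}\}\cap\{b_k(x^{(k-1)})>y_k\}.$$
The first event on the right concerns two points whose $k$-th coordinate is $x_k$. By hypothesis, the second is independent of it and has probability $e^{-\lambda_k(y_k-x_k)}$. Induction on $k$ gives (C1).

Now take disjoint intervals $(s_1,t_1],\dots,(s_n,t_n]$, in increasing order, on a line in direction $k$. An interval has no cut exactly when its endpoints share a block. The first $n-1$ of these events are determined by $\sim$ on $\{y_k\le s_n\}$. The last is independent of them and has probability $e^{-\lambda_k(t_n-s_n)}$. Induction on $n$ and Theorem 2.4 give (C2). ∎

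**Proof of Lemma 2.2.** For $s,t\in[0,\infty)^d$, we have $x-s\sim x+t$ exactly when $x-a(x)\ge s$ and $b(x)-x>t$ coordinatewise. So (C1) gives the first claim.

It follows that the lower corner $a$ and the shape $\xi$ of $B(x)$ have density $\prod_k\lambda_k^2e^{-\lambda_k\xi_k}$ on the set of boxes containing $x$. For measurable $\psi\ge0$,
$$\sum_{B\in T}\psi(B)=\int\frac{\psi(B(x))}{\mathrm{vol}\,B(x)}\,dx.$$
By Fubini's theorem, the blocks therefore have mean measure $\prod_k\lambda_k^2e^{-\lambda_k\xi_k}\,da\,d\xi$. The corners for which a box of shape $\xi$ meets $W$ fill a volume $\prod_k(\ell_k(W)+\xi_k)$. This proves (1). ∎

**Proof of Lemma 2.3.** (a) Two points share a block of the overlay exactly when they do so in every component. The cuts on a line are the union of the cuts of the components. This gives (C1) and (C2).

The blocks of the overlay that meet a set are determined by the component blocks that meet it, and $\beta$ is subadditive over independent pairs. A block that meets both $W$ and $W^r$ lies inside such a block of each component. This gives (2).

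(b) Write $T'$ for the refinement, and $\varepsilon_1,\varepsilon_2$ for the two terms of (2) for $T$. Let $K$ be the Markov kernel from $T[W]$ to $T'[W]$, and let $K'$ be the kernel from $T[W^r]$ to $T'[W^r]$.

When $T[W]$ and $T[W^r]$ are disjoint, they are subdivided independently. Hence the law of $(T'[W],T'[W^r])$ is within $\varepsilon_2$ of the image of the law of $(T[W],T[W^r])$ under $K\otimes K'$. Kernels contract total variation, so this image is within $\varepsilon_1$ of the product of the laws of $T'[W]$ and $T'[W^r]$. The second term of (2) cannot increase under refinement. So the left side of (2) for $T'$ is at most $\varepsilon_1+2\varepsilon_2$.

For calibration, condition on $T$. If $x\sim y$ in $T$, they stay together with probability $\exp(-\sum_k\lambda'_k|x_k-y_k|)$, which gives (C1). On a fixed line, the new cuts form independent Poisson processes of rate $\lambda'_k$ between the old cuts. Together they form a Poisson process independent of $T$, which gives (C2). ∎

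### B. Proof of Proposition 3.1

Almost surely, the following three statements hold. The first two need only be checked for integer $a$ and $c$.

- Every $O(a)$ contains finitely many points, since its intensity is $e^{-\sum_k a_k}<\infty$.
- Every set $\{z:z_j>c_j\text{ for all }j\ne k\}$ contains a point, since its intensity is infinite.
- No two points agree in any coordinate.

Thus every maximum in Algorithm 1 exists and is attained at a unique point, simultaneously for all $x$.

**Step 1: the outputs partition $\mathbb R^d$.** Call a tuple $(z^0,\dots,z^d)$ of points of $\Pi$ a *frame* if, with $a_k=z^k_k$,
$$z^j_k>a_k\quad\text{for all }j\ne k,\qquad\text{and}\qquad O(a)\cap\Pi=\emptyset.$$
The points of a frame are distinct. Its box is $\prod_{k\ge1}[a_k,b_k)$, where $b_k=\min_{j<k}z^j_k>a_k$.

Run the algorithm at $x$. After step $k$, the orthant with apex $(a_0,\dots,a_k,x_{k+1},\dots,x_d)$ is empty. It follows that $a_{k+1}\le x_{k+1}$ for $k<d$. By the definition of a candidate, $z^j_k>a_k$ for $k<j$, and $z^j_k>x_k\ge a_k$ for $k>j$. So the selected points form a frame whose box contains $x$.

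Conversely, let $y$ lie in the box of a frame. Suppose that the run at $y$ has selected $z^0,\dots,z^{k-1}$. Then $z^k$ is a candidate, because $z^k_j>a_j$ for $j<k$ and $z^k_j\ge b_j>y_j$ for $j>k$. Every candidate $z$ satisfies $z_j>a_j$ for all $j\ne k$. Since $O(a)$ is empty, $z_k\le a_k$. Hence $z^k$ is selected.

Each point of $\mathbb R^d$ therefore lies in the box of exactly one frame.

**Step 2: stationarity.** For $h\in\mathbb R^d$, translation by $(-\sum_kh_k,h)$ preserves the intensity of $\Pi$. It maps frames to frames and translates their boxes by $h$.

**Step 3: the mean measure of frames.** Write $z^j_k=a_k+w^j_k$ for $j\ne k$, and put $M=e^{-a_0-\dots-a_d}$. The points of a frame lie outside the open orthant $O(a)$. By Theorem 2.5, frames have mean density
$$M^{d+1}e^{-M}\prod_{j\ne k}e^{-w^j_k},\qquad w^j_k>0.$$
The integral of $M^{d+1}e^{-M}$ over $a_0$ is $d!$. So the lower corners $(a_1,\dots,a_d)$ have constant intensity $d!$, and under the mean measure the offsets $w^j_k$ are i.i.d. $\mathrm{Exp}(1)$.

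Let $\rho$ be the largest of the $d^2$ offsets with $k\ge1$. For these i.i.d. offsets, $\mathbb P(\rho>s)\le d^2e^{-s}$. Define the *hull* of a frame as $\prod_{k\ge1}[a_k,a_k+\rho]$. It contains the box of the frame. It also contains the *positions* $(z^j_1,\dots,z^j_d)$ of all points of the frame.

The expected number of hulls that meet a box $D$ is $d!\,\mathbb E\prod_k(\ell_k(D)+\rho)<\infty$. Hence the partition is locally finite.

**Step 4: calibration.** Fix $x$ and $k\ge1$, and put $t=x_k$. Form $\tilde\Pi$ from $\Pi$ by replacing every $k$-th coordinate larger than $t$ by $+\infty$. The points remain identifiable by their $0$-th coordinates. Because the intensity is a product, the erased excesses $z_k-t$ are i.i.d. $\mathrm{Exp}(1)$ given $\tilde\Pi$.

Consider a run at any $y$ with $y_k\le t$. It uses the $k$-th coordinates as follows.

- Steps before $k$ only compare $z_k$ with $y_k\le t$.
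- In step $k$, all candidates have $z_k\le y_k\le t$.
- Steps after $k$ only compare $z_k$ with $a_k\le t$.

So the run selects the same points from $\tilde\Pi$ as from $\Pi$. In particular, $\tilde\Pi$ determines $\sim$ on $\{y_k\le t\}$. It also determines the $k$ distinct points $z^0,\dots,z^{k-1}$ selected at $x$, each of which has $z^j_k>t$.

Given $\tilde\Pi$, the variable $b_k(x)-t$ is therefore the minimum of $k$ independent $\mathrm{Exp}(1)$ variables. Lemma 2.1 applies with $\lambda_k=k$.

**Step 5: mixing.** Let $D$ be the set of points within distance $r/2$ of $W$. Call a frame *bad* if its hull meets $D$ and $\rho\ge r/2$. By Step 3, a bad frame exists with probability at most
$$d!\,\mathbb E\Big[\prod_k(\ell_k(W)+r+\rho);\ \rho\ge r/2\Big]\le d!\,\langle W\rangle\,e^{-r/4}\,\mathbb E\big[(1+3\rho)^de^{\rho/2}\big]=:\varepsilon.$$
The last expectation is finite and depends only on $d$.

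Suppose there is no bad frame. Then the frame of any block meeting $W$ has all its positions in $D$. The frame of any block meeting $W^r$ has all its positions outside $D$. In particular, no block meets both sets.

Let $\Pi'$ be an independent copy of $\Pi$. Let $\Pi^1$ consist of the points of $\Pi$ positioned in $D$ and the points of $\Pi'$ positioned outside $D$. Let $\Pi^2$ consist of the remaining points of $\Pi\cup\Pi'$. Then $\Pi^1$ and $\Pi^2$ are independent copies of $\Pi$.

With probability at least $1-3\varepsilon$, none of $\Pi,\Pi^1,\Pi^2$ has a bad frame. On this event, the runs at $x\in W$ on $\Pi$ and on $\Pi^1$ select only points positioned in $D$, where the two processes agree. Deleting unselected points does not change a run, so the two runs have the same output. Likewise, $\Pi$ and $\Pi^2$ give the same output at every $x\in W^r$.

Thus the first term of (2) is at most $3\varepsilon$, and the second is at most $\varepsilon$. ∎

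### C. Proof of Proposition 3.2

The output is locally finite, because a bounded set meets finitely many grid cells and all the Poisson processes are locally finite.

Fix $x$ and $k$, and put $t=x_k$. Let $\mathcal F$ be generated by all Poisson processes belonging to the other axes, together with the restrictions to $(0,t]$ of $\tau_k$ and of all the $\eta_{B,k}$.

Say that $s$ has *index* $j$ if $s\in[\tau_{k,j-1},\tau_{k,j})$. A point of $\eta_{B,k}$ is used exactly when its index lies in $\{l_k,\dots,m_k-1\}$. The index of every $s\le t$ is $\mathcal F$-measurable. Hence $\mathcal F$ determines $\sim$ on $\{y_k\le t\}$. It also determines the block $B$ with $x\in\hat B$, and the index $j\le m_k$ of $t$.

Condition on $\mathcal F$. If $j=m_k$, then $b_k(x)-t$ is the distance to the next point of $\tau_k$, which is $\mathrm{Exp}(\mu)$.

If $j<m_k$, put $\Gamma=\tau_{k,m_k-1}-t$ and $E'=\tau_{k,m_k}-\tau_{k,m_k-1}$. Let $E$ be the distance from $t$ to the next point of $\eta_{B,k}$. These three variables are conditionally independent, and $E$ and $E'$ are $\mathrm{Exp}(\mu)$. The distance $b_k(x)-t$ equals $E$ if $E<\Gamma$, and $\Gamma+E'$ otherwise. Therefore
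$$\mathbb P\big(b_k(x)-t>s\mid\mathcal F,\Gamma\big)=e^{-\mu\min(s,\Gamma)}\,e^{-\mu\max(s-\Gamma,0)}=e^{-\mu s}.$$
Lemma 2.1 completes the proof. ∎

### D. Proofs of Theorems 3.3 and 3.4

We first record a property of the prestage of Algorithm 2. Let $\sigma$ tile $I=\prod_k\{1,\dots,n_k\}$, and let $S_k=\sum_{B\in\sigma}\ell_k(B)$. Then
$$\mathbb P(\text{every block of }\sigma\text{ is a block of }\pi)\ge2^{-S_1-\dots-S_d}.\tag{4}$$

Indeed, the right side is the probability that the lower corner of each $B\in\sigma$ proposes $B$. Boxes whose lower corner is outside $I$ do not meet $I$. Also, the lower corner of $B$ is visited before the other sites of $B$. By induction along the visiting order, each of these proposals is accepted and all other sites of $I$ are skipped.

**Proof of Theorem 3.3.**

*Parts 1–3.* The host tiling is stationary. It is $G$-invariant, because applying an element of $G$ only relabels the i.i.d. copies $R_g$. By Proposition 3.1 and Lemma 2.3(a), it is exponentially mixing and calibrated with rates $N\cdot\frac1{2N}=\frac12$.

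The subdivision law commutes with translations. It commutes with $G$ because $g_H$ is uniform. Given $g_H$ and $\pi$, it is calibrated with rates $1/2$ by Proposition 3.2, and (C1) and (C2) are preserved by mixtures with common rates. Lemma 2.3(b) now gives parts 2 and 3.

*Part 4.* The face coordinates of $\sigma$ divide $W$ into a finite grid, on which $\sigma$ becomes a tiling $\sigma'$ of an array. Around each face coordinate interior to a side of $W$, choose a small interval inside that side. Take these intervals disjoint and of length less than $\varepsilon$.

The following events occur together with positive probability, by Lemma 2.2 and (4).

- One host $H$ contains $W$, and $g_H$ is the identity.
- Between the lower face of $H$ and the upper face of $W$, each translated $\tau_k$ has one point in each chosen interval and no other point.
- The pattern $\pi$ contains all blocks of $\sigma'$.
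- For $B\in\sigma'$, no translated $\eta_{B,k}$ has a point in the $k$-th side of $W$.

On this event, piecewise linear maps of the sides of $W$ carry $\sigma$ to $T|_W$, as required.

*Part 5.* To sample the blocks of one $gR_g$ that meet $W$, repeatedly run Algorithm 1 at the preimage of a point of $W$ that is not yet covered. Each run finds a new block.

Reveal $\Pi$ only as needed. At any time the inspected region $U$ is a finite union of orthants, and outside $U$ the process is conditionally Poisson with its original intensity.

In step $k$, sweep the $k$-th coordinate downwards through the candidate region, and stop at the first known or new candidate. The uninspected part of this region is a finite union of products of intervals, so its intensity above each level is explicit. One variate determines whether and at what level a new point comes first. If it does, $d$ further variates give its other coordinates. The strong Markov property of the sweep preserves the conditional Poisson law outside the enlarged $U$.

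A run thus uses at most $(d+1)^2$ variates. By (1), the expected number of runs for each $g$ is at most $\langle W\rangle$. These runs determine all hosts that meet $W$.

To subdivide a host whose shape is $\ell$ after applying $g_H^{-1}$, generate each $\tau_k$ up to its first point beyond $\ell_k$. This takes $n_k$ points, where $n_k-1$ is Poisson with mean $\ell_k/2$. The blocks of $\pi$ that meet $\prod_k\{1,\dots,n_k\}$ are determined by at most $(\sum_kn_k)^d$ proposals. There are at most $\prod_kn_k$ such blocks, and each needs $\eta_{B,k}$ only on $(0,\ell_k)$.

The expected number of variates for this host is therefore bounded by a polynomial $\phi(\ell)$ that depends only on $d$. Formula (1), applied to the host tiling, bounds the total by a constant times $\langle W\rangle$. ∎

**Proof of Theorem 3.4.** Invariance, mixing and exact sampling pass from $T$ to $T_p$. The laws on finite sub-arrays are projective because they are restrictions of one random tiling. Part 2 is (C1) and (C2), evaluated at lattice points.

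*Part 1.* By Lemma 2.2, the block of a site extends by independent numbers of sites in the $2d$ directions. Along axis $k$, each number is $\lfloor E/\delta_k\rfloor$ with $E\sim\mathrm{Exp}(1)$, so it equals $j\ge0$ with probability $p_k^j(1-p_k)$. Conditioning the $d$ lower extensions to vanish gives the stated block law.

*Part 3.* By stationarity, take $I=\prod_k\{1,\dots,n_k\}$. Let $H$ be the host of the site $(1,\dots,1)$, and let $A_k$ be the distance from this site to the lower $k$-th face of $H$. By Lemma 2.2, the $A_k$ are independent $\mathrm{Exp}(1/2)$ variables, independent of the distances to the upper faces. Consider the following events.

| Event | Probability given the preceding events |
|---|---|
| $H$ contains all sites of $I$ | $\prod_kp_k^{(n_k-1)/2}$ |
| $g_H$ is the identity | $1/(2^dd!)$ |
| No $\tau_k$ has a point in $(0,A_k]$ | $\prod_k\mathbb Ee^{-A_k/2}=2^{-d}$ |
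| Each $\tau_k$ has exactly one point in each of the next $n_k-1$ intervals of length $\delta_k$ | $\prod_k(\delta_kp_k^{1/2}/2)^{n_k-1}$ |
| $\pi$ contains all blocks of $\sigma$ | at least $\prod_k2^{-S_k}$, by (4) |
| For $B\in\sigma$, no $\eta_{B,k}$ has a point between the extreme sites of $B$ | $\prod_k\prod_{B\in\sigma}p_k^{(\ell_k(B)-1)/2}$ |

The first four events place each site $i\in I$ in the grid cell with index $i$. The last two then force $T_p|_I=\sigma$. The product of the probabilities is at least
$$\frac1{4^dd!}\prod_k\Big(\frac{\delta_kp_k}2\Big)^{n_k-1}\Big(\frac{p_k^{1/2}}2\Big)^{S_k}.$$
Since $\delta_kp_k\le1/e$ and $n_k\le S_k$, the bound follows. ∎

### E. Proof of Lemma 3.6

Let $(u_n)$ be the renewal sequence of $X$, and let $m$ be its mean step. All $u_n$ are positive. Put $h_n=1/u_n$ for $n\ge1$. Put $\Delta_0=h_1$, and $\Delta_n=h_{n+1}-h_n$ for $n\ge1$. By Theorem 2.6, there are constants $M,K$ and $\kappa\in(0,1)$ with
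$$1\le h_n\le M,\qquad|\Delta_n|\le K\kappa^n.$$

We show that $v_0=1$, $v_n=\theta h_n$ is a renewal sequence for small $\theta$. Define $f_n=\theta g_n$ recursively by $v_n=\sum_{j=1}^nf_jv_{n-j}$. This gives
$$g_n=h_n-\theta\sum_{j=1}^{n-1}g_jh_{n-j},\qquad g_{n+1}-g_n=\Delta_n-\theta\sum_{j=1}^ng_j\Delta_{n-j}.\tag{5}$$

Fix $\gamma\in(\kappa,1)$, and fix $n_0\ge1$ with $K\kappa^{n_0}\le(1-\gamma)/4$. For each $j$ we have $g_j\to h_j$ as $\theta\to0$. So, for all sufficiently small $\theta$,
$$\tfrac12\le g_j\le2M\quad(j\le n_0),\qquad\frac{4MK\theta}{1-\kappa/\gamma}\le\frac{1-\gamma}2.$$

We claim that $g_{n+1}\ge\gamma g_n$ for all $n\ge n_0$. Assume this for the indices from $n_0$ to $n-1$. Then
$$g_n\ge\tfrac12\gamma^{n-n_0},\qquad0<g_j\le4M\gamma^{-(n-j)}g_n\quad(j\le n).$$
Consequently,
$$|\Delta_n|\le K\kappa^{n_0}\gamma^{n-n_0}\le\frac{1-\gamma}2\,g_n,$$
$$\theta\sum_{j=1}^ng_j|\Delta_{n-j}|\le\frac{4MK\theta}{1-\kappa/\gamma}\,g_n\le\frac{1-\gamma}2\,g_n.$$
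By (5), $g_{n+1}\ge\gamma g_n$. This proves the claim, and so every $f_n$ is positive.

Since $0<f_n\le v_n\le\theta M$, the generating functions converge for $0<s<1$, and
$$\sum_{n\ge1}f_ns^n=1-\Big(\sum_{n\ge0}v_ns^n\Big)^{-1}.$$
Letting $s\uparrow1$ gives $\sum_nf_n=1$. Since $v_n\to\theta m$, the renewal theorem shows that $f$ has mean $1/(\theta m)$.

Let $Y$ be a stationary renewal set with step law $f$, independent of $X$. For integers $i_1<\dots<i_q$,
$$\mathbb P(i_1,\dots,i_q\in X\cap Y)=\frac1m\cdot\theta m\cdot\prod_{j=1}^{q-1}u_{i_{j+1}-i_j}\,v_{i_{j+1}-i_j}=\theta^q.$$
Hence $X\cap Y$ is an i.i.d. Bernoulli$(\theta)$ set. ∎

### F. Proof of Theorem 3.5

**Necessity.** Full support gives positive probability to a box of shape $n$ surrounded by singletons. So $\nu(n)>0$.

Let $\chi>0$ be the probability that $0$ is the lower corner of its block, and let $e_k$ be the $k$-th unit vector. Then
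$$\chi\,\nu\{n:n_k>j\}\le\mathbb P(0\sim je_k).$$
The right side decays exponentially in $j$ by (2). This gives the moment condition in (3).

**A common reduction.** Assume (3). Let $\nu^*$ be the probability law with $\nu^*(s)\propto s_1\cdots s_d\,\nu(s)$. It also satisfies (3). By stationarity, a tiling has block law $\nu$ exactly when $\ell(B(0))$ has law $\nu^*$.

In both parts we refine $T_p$, with all $p_k=1-\theta$. The subdivision law will commute with translations and with the stated symmetries. It will also leave each block undivided with positive probability.

Such a refinement is stationary and symmetric, and it is exponentially mixing by Lemma 2.3(b). It has full support by part 3 of Theorem 3.4, because the finitely many blocks that meet a sub-array may all stay undivided. It remains to choose subdivisions that give the required laws.

**Part (a).** Write $\mathbf 1=(1,\dots,1)$. For $s\in\mathbb N^d$, define *rule $s$* as follows. In a block of shape $n$, pack a grid of $\prod_k\lfloor n_k/s_k\rfloor$ boxes of shape $s$, starting from a uniformly chosen corner. Make all remaining sites singletons.

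The lower corners of $T_p$ have density $\theta^d$, and the sides of its blocks are independent and geometric. If all blocks use rule $s\ne\mathbf 1$, then $B(0)$ has shape $s$ with probability
$$\alpha_s=\prod_k\Big(\theta s_k\sum_{j\ge1}(1-\theta)^{js_k-1}\Big)=\prod_k\frac{\theta s_k(1-\theta)^{s_k-1}}{1-(1-\theta)^{s_k}}\ge(1-\theta)^{s_1+\dots+s_d}.$$
Otherwise $B(0)$ has shape $\mathbf 1$.

Put $q_s=\nu^*(s)/\alpha_s$ for $s\ne\mathbf 1$. By the exponential moment and dominated convergence,
$$\sum_{s\ne\mathbf 1}q_s\le\sum_{s\ne\mathbf 1}\nu^*(s)(1-\theta)^{-s_1-\dots-s_d}\longrightarrow1-\nu^*(\mathbf 1)<1\qquad(\theta\to0).$$
So $q_{\mathbf 1}=1-\sum_{s\ne\mathbf 1}q_s$ is positive for small $\theta$.

Let each block independently use rule $s$ with probability $q_s$. Then $B(0)$ has shape $s\ne\mathbf 1$ with probability $q_s\alpha_s=\nu^*(s)$, and hence has shape $\mathbf 1$ with probability $\nu^*(\mathbf 1)$. A block of shape $n$ stays undivided under rule $n$, which has positive probability.

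**Part (b).** Choose $\theta$ small enough that Lemma 3.6 applies to every $\nu_k$. Let $X_k$ and $Y_k$ be the corresponding renewal sets, regarded as sets of cuts. Let $f^{(k)}$ be the step law of $Y_k$.

Between successive points of $X_k\cap Y_k$ at distance $n$, the two sets give a pair of compositions $(c_i)$ and $(c'_j)$ of $n$ with no common partial sum other than $0$ and $n$. Give this pair the weight
$$\prod_i\nu_k(c_i)\prod_jf^{(k)}(c'_j).$$
The probability of seeing a specified finite sequence of such pairs, starting at a specified position, is $\theta$ times the product of their weights. Given $X_k\cap Y_k$, the pairs are therefore independent, and each has probability proportional to its weight.

Let $Q_{k,n}$ be the resulting law of the first composition. It is invariant under reversal, because the weights are. It charges the one-part composition, because $\nu_k(n)f^{(k)}(n)>0$. By Lemma 3.6, filling the gaps of a Bernoulli$(\theta)$ set independently according to the laws $Q_{k,n}$ produces a copy of $X_k$.

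Now subdivide each block of $T_p$ of shape $n$ by the product of independent compositions with laws $Q_{1,n_1},\dots,Q_{d,n_d}$. By Theorem 3.4, a line in direction $k$ sees Bernoulli$(\theta)$ cuts of $T_p$. Its gaps lie in distinct blocks, so they are filled independently. The cuts of the refinement on this line therefore have the law of $X_k$.

Finally, the block of $T_p$ containing $0$ is a product of $d$ independent intervals. Each is distributed as the Bernoulli gap containing $0$, as shown in the proof of Theorem 3.4. After subdivision the $d$ intervals remain independent, and the $k$-th is distributed as the gap of $X_k$ containing $0$. Its length has the size-biased version of $\nu_k$ as its law. Hence $\ell(B(0))$ has law $\nu^*$. ∎
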